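\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=1pt,topsep=2pt,leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathsf c}
\newcommand{\sss}{\mathsf s}
\newcommand{\LP}{\mathrm L}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\cs}{\operatorname{cs}}
\newcommand{\sys}{\operatorname{sys}}
\newcommand{\gauge}[1]{\lVert #1\rVert_{\K}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Empty Ellipses and the Damping Threshold\\ of the Heavy-Ball Method}
\author{Claude}
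\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how much damping the heavy-ball method needs in order to converge on
all smooth strongly convex functions when its momentum $\beta$ is close to
one. We compute this threshold to leading order, uniformly in the step size
and the condition number. The curvature bounds define an interval of
rotation numbers, and the interval defines a planar lattice. In the limit,
root-of-unity cycles correspond to lattice points in the loop of a nodal
cubic, while convergence corresponds to an ellipse that contains the loop
and has no lattice point inside. Solving this planar problem shows that the
true threshold is at most $9/8+o(1)$ times the explicit threshold of
root-of-unity cycles, and that $9/8$ is sharp. The ratio is bounded over all
tunings. When the step is a fixed fraction of the largest stable step, the
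critical condition number is $1+(1-\beta)^{2/3+o(1)}$ for almost every such
fraction. We determine the lower and upper exponents at every step; the
lower one encodes the irrationality exponent of the rotation number. For a
random step we obtain a limit law on the space of unimodular lattices.
\end{abstract}

\section{Introduction}\label{sec:intro}

As its momentum approaches one, the heavy-ball method~\cite{Polyak} becomes
an undamped oscillator, and a small departure from a quadratic objective can
stop it from converging. We determine how much damping prevents this. The
answer comes from a problem about ellipses and planar lattices, and it
depends on the arithmetic of the step size.

\paragraph{Problem setting}
Consider the iteration
\[
 x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1}),\qquad x_{-1}=x_0,
\]
where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer
$x^\star$, and $\kappa=L/\mu>1$. We assume stability on quadratics, that is,
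$0\le\beta<1$ and $0<\alpha L<2(1+\beta)$. The worst-case rate is
\[
 \rho=\limsup_{N\to\infty}\Bigl(\sup\frac{\|x_N-x^\star\|}{\|x_0-x^\star\|}\Bigr)^{1/N},
\]
with the supremum over all finite dimensions, functions and starting points.
We say that the tuning \emph{converges} if $\rho<1$.

We describe a tuning by its \emph{damping} $\eps\in(0,1]$ and its \emph{band}
$I=[\theta_0,\theta_1]\subset(0,\frac12)$, where
\begin{equation}\label{eq:coords}
 \eps=\frac{1-\beta}{1+\beta},\qquad
 \alpha\mu=2(1+\beta)\sin^2\pi\theta_0,\qquad
 \alpha L=2(1+\beta)\sin^2\pi\theta_1 .
\end{equation}
At $\beta=1$ the band is the set of rotation numbers of the iteration on
quadratics with curvature in $[\mu,L]$. Its length is denoted by $\ell$.
Each band has a \emph{damping threshold} $\eps_\partial(I)$: the tuning
converges exactly when $\eps>\eps_\partial(I)$. Cycles on the roots of unity
give an explicit lower bound $\eps_1(I)$. Our questions are how
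$\eps_\partial$ behaves when it is small, and how far above $\eps_1$ it can
lie.

\paragraph{Previous results and the high-momentum limit}
Convergence conditions from Lyapunov functions and integral quadratic
constraints appear in~\cite{GFJ,LRP}. Goujaud, Taylor and
Dieuleveut~\cite{GTD} constructed cycles on the roots of unity and drew
attention to the tunings covered by neither approach~\cite{GTD25}.
Fotopoulos, Helcig, Deck and Alsbach~\cite{FHDA} treated all rational
rotation numbers, realized these cycles on the line, and found a cycle with
two harmonics at a tuning that has no single-harmonic cycle.

Our starting point is the work of Pasechnyuk-Vilensky and
Tak\'a\v{c}~\cite{PT}. They proved that nonconvergence is equivalent to the
feasibility of an infinite linear program over measures, and that it occurs
for $\kappa\ge\kappa_\partial(\alpha L,\beta)$. Each fraction $j/k$ has a
region in which its own cycle sets $\kappa_\partial$. This region reaches
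$\beta=1$ at the resonant step $\alpha L=4\sin^2(\pi j/k)$
\cite[Theorem~3.19 and Proposition~3.21]{PT}. They also certified examples
in which mixtures set the threshold. These results do not bound what
mixtures gain, and they do not describe $\kappa_\partial$ at a general step,
where the relevant denominators grow as $\beta\to1$. The later papers
\cite{Hernanz,PT2} find sharp rate constants in the limit $\kappa\to\infty$.

\paragraph{Main results}
We attach a lattice $\Gamma_I$ to each band and consider the dilates of one
convex set $\K$, the loop of a nodal cubic. Let $r_1$ be the first dilation
at which the loop meets a nonzero lattice point. Let $r_*$ be the supremum of
the dilations at which it fits in an ellipse without interior lattice points.
Theorem~\ref{thm:main} states that, uniformly over bands,
\[
 \frac{\eps_\partial(I)}{\eps_1(I)}=\frac{r_1(\Gamma_I)}{r_*(\Gamma_I)}+o(1)
 \qquad\text{as }\eps_\partial(I)\to0 .
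\]
Theorem~\ref{thm:mixed} parametrizes all lattices with $r_*<r_1$, and
Theorem~\ref{thm:98} proves the sharp inequality $r_1\le\frac98r_*$. Thus all
mixtures of harmonics, in all dimensions, raise the required damping by at
most one eighth in the limit. They raise it by a bounded factor over the
whole parameter range (Corollary~\ref{cor:98}).

For $\alpha L=2(1+\beta)\sin^2\pi\theta$ with $\theta$ fixed,
Theorem~\ref{thm:exp} expresses the lower and upper exponents of
$\kappa_\partial-1$ through the Diophantine exponents of $\theta$. Both equal
$2/3$ almost everywhere. Certificates of bounded memory see only the
exponent $1$ there. Rational $\theta$ give the exponent $1/2$ with an
explicit constant (Theorem~\ref{thm:rat}), and a random $\theta$ gives a
limit law (Theorem~\ref{thm:law}).

\paragraph{Methods and relation to lattice geometry}
The dual variables of the program in~\cite{PT} are Zames--Falb
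multipliers~\cite{ZF}, which are exact for dimension-uniform
stability~\cite{KS}. Zhang, Carrasco and Heath~\cite{ZCH} found their phase
limitation at one rational frequency, and used Stern--Brocot neighbors and
continued fractions to construct multipliers at a single frequency. The
matching periodic solutions are in~\cite{SC}. The view of fractions as
lattice points and lags as lattice lines, and the use of Farey fans, come
from~\cite[Appendix~F]{PT}.

We show that on a short band the lag constraints converge to quadratic
inequalities indexed by a lattice. This brings in Delaunay's empty
ellipses~\cite{Del,Erdahl} and Selling's decomposition~\cite{CS}, and Gauss
quadrature reduces the limit program to two frequencies. Degenerate lattices
need separate two-lag certificates. The limit law uses equidistribution of
horocycles, as do the results of Artiles and Marklof~\cite{Artiles,Marklof}
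on the smallest denominator in a random interval, a problem studied
in~\cite{CH}.

\section{The damping threshold of a band}\label{sec:band}
We first recall the spectral criterion in the coordinates \eqref{eq:coords}.
We then state its limit on short bands and solve the limit problem.

\subsection{Spectral criterion and single harmonics}
For $0<\theta<\frac12$ put $\cc=\cos2\pi\theta$, $\sss=\sin2\pi\theta$,
$\cc_i=\cos2\pi\theta_i$ and
\begin{equation}\label{eq:h}
 h(\theta)=\frac{(\cc_0-\cc)(\cc-\cc_1)-\eps^2\sss^2}{\eps(\cc_0-\cc_1)\sss}.
\end{equation}
This is the function $\cot\Theta(2\pi\theta)$ of~\cite[Lemma~D.2]{PT}, whose
constants are $A=(1+\beta)(\cc_0+\cc_1)/2$ and $B=(1+\beta)(\cc_0-\cc_1)/2$.
The next theorem is all that our proofs use about the iteration.

\begin{theorem}[{\cite[Theorems~3.7, 3.12, F.3 and Proposition~E.9]{PT}}]\label{thm:PT}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
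\item $\rho\ge1$ if and only if some probability measure $\nu$ on
$(0,\frac12)$ with $\int|h|\,d\nu<\infty$ satisfies
\begin{equation}\label{eq:FP}
 \int h\,d\nu\ge0,\qquad
 \int h\,(1-\cos2\pi n\theta)\,d\nu\ge\Bigl|\int\sin2\pi n\theta\,d\nu\Bigr|
 \quad(n\in\Z).
\end{equation}
\item The point mass at a reduced fraction $j/k\in(0,\frac12)$ satisfies
\eqref{eq:FP} if and only if $h(j/k)\ge\cot(\pi/k)$.
\item The set $\{\rho\ge1\}$ is closed in the set of tunings and has the form
$\{\kappa\ge\kappa_\partial(\alpha L,\beta)\}$.
\end{enumerate}
\end{theorem}

We call $n$ the lag, and a measure as in (a) feasible. By (b), a fraction
$j/k$ in the interior of $I$ is feasible exactly when $\eps\le\eps_{j/k}$,
where $\eps_{j/k}$ is the positive root of
\begin{equation}\label{eq:ejk}
 \eps^2\sss^2+\eps\,\sss(\cc_0-\cc_1)\cot\frac\pi k=(\cc_0-\cc)(\cc-\cc_1)
 \qquad(\theta=j/k).
\end{equation}
Define $\eps_1(I)=\max_{j/k}\eps_{j/k}$. The product $\eps h$ increases when
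$\eps$ decreases. Multiplying \eqref{eq:FP} by $\eps$ therefore shows that a
feasible measure stays feasible at smaller damping. With (c), this defines
$\eps_\partial(I)\in[\eps_1(I),1]$.

Two crude bounds will be useful:
\begin{equation}\label{eq:crude}
 \eps_1(I)\le\pi\ell,\qquad \inf\{\eps_1(I):\ell\ge\ell_0\}>0\quad(\ell_0>0).
\end{equation}
For the first, the right side of \eqref{eq:ejk} is at most
$(\cc_0-\cc_1)^2/4$, and $\sss\cot(\pi/k)\ge\cos(\pi/k)\ge\frac12$. For the
second, the middle third of $I$ contains a fraction with $k\le3/\ell_0+1$.
There both factors on the right of \eqref{eq:ejk} are at least
$1-\cos(2\pi\ell_0/3)$.

\subsection{The loop and its empty ellipses}
Put $w(t)=t(1-t)$ and $e(t)=(t,1)\in\R^2$. The \emph{loop} is
\[
 \K=\{s\,e(t):0\le t\le1,\ 0\le s\le w(t)\}
 =\bigl\{(z,s):0\le s\le\tfrac14,\ |z-\tfrac s2|\le s\sqrt{\tfrac14-s}\,\bigr\}.
\]
It is convex because $s\sqrt{1/4-s}$ is concave. Its boundary lies on the
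cubic $s^3=z(s-z)$, which has a node at the origin. The gauge of $\K$ is
$\gauge{s\,e(t)}=s/w(t)$ for $s>0$ and $0<t<1$, and it is infinite at all
other nonzero points.

\begin{definition}[Two dilation thresholds]
Let $\Gamma\subset\R^2$ be a lattice. A closed solid ellipse, with any
center, is \emph{empty} if its interior contains no point of $\Gamma$. Put
\[
 r_1(\Gamma)=\min_{X\in\Gamma\setminus\{0\}}\gauge X,\qquad
 r_*(\Gamma)=\sup\{r>0:\ r\K\text{ lies in an empty ellipse}\}.
\]
\end{definition}

Both quantities are homogeneous of degree one in $\Gamma$, and $r_*\le r_1$.
The lattice of a band is
\[
 \Gamma_I=\{(j-k\theta_0,\ k\ell):\ j,k\in\Z\}.
\]
It has covolume $\ell$. A fraction $j/k=\theta_0+\ell t$ gives the lattice
point $k\ell\,e(t)$, and we call $t$ its position. Let $k_{\min}(I)$ be the
least denominator of a fraction in the interior of $I$, and put
$\Delta(I)=\ell/\operatorname{dist}(I,\{0,\frac12\})$.

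\begin{theorem}[Asymptotic damping threshold]\label{thm:main}
As $\ell\to0$, uniformly over all bands,
\begin{equation}\label{eq:ratio}
 \frac{\eps_\partial(I)}{\eps_1(I)}=\frac{r_1(\Gamma_I)}{r_*(\Gamma_I)}+o(1).
\end{equation}
If in addition $\Delta(I)\to0$ and $k_{\min}(I)\to\infty$, then
\begin{equation}\label{eq:asym}
 \eps_1(I)\sim\frac{2\pi^2\ell^2}{r_1(\Gamma_I)},\qquad
 \eps_\partial(I)\sim\frac{2\pi^2\ell^2}{r_*(\Gamma_I)} .
\end{equation}
\end{theorem}
Appendix~\ref{app:limit} contains the proof.

In the regime \eqref{eq:asym} a tuning is represented by the dilate $r\K$
with $r=2\pi^2\ell^2/\eps$. Up to a factor $1+o(1)$ in $r$, it has a
single-harmonic cycle when $r\K$ contains a nonzero point of $\Gamma_I$, and
it converges when $r\K$ lies in an empty ellipse.

\subsection{Mixed lattices and the sharp constant}
For $0<t_1<t_2<1$ put $S(t)=(t-t_1)(t-t_2)$, $a=S(0)+S(1)$, $b=S(0)-S(1)$ and
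\begin{equation}\label{eq:AR}
 A(t)=S(0)^2(1-t)+S(1)^2t,\qquad R(t)=(t-\tfrac12-b)^2+a-\tfrac14 .
\end{equation}
With $B(t)=S(0)(1-t)+S(1)t$ we have $S=B-w$, $A=B^2+b^2w$ and $R=b^2+2B-w$.
Hence
\begin{equation}\label{eq:square}
 A-wR=S^2 .
\end{equation}
Extend $A$ and $R$ to a linear and a quadratic form on the plane by
$A(s\,e(t))=sA(t)$ and $R(s\,e(t))=s^2R(t)$. When $a>\frac14$, the set
$E(t_1,t_2)=\{R\le A\}$ is an ellipse. By \eqref{eq:square} it contains $\K$,
and its boundary meets $\K$ only at the origin and at the two contact points
$Y_i=w(t_i)e(t_i)$.

\begin{theorem}[Classification of mixed lattices]\label{thm:mixed}
A lattice satisfies $r_*(\Gamma)=1<r_1(\Gamma)$ if and only if there are an
ellipse $E(t_1,t_2)$ and a basis $X_1,X_2$ of $\Gamma$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $X_1$, $X_2$ and $X_3=X_1+X_2$ lie on the boundary of $E(t_1,t_2)$;
\item the line $Y_1Y_2$ strictly separates $X_3$ from $0$, $X_1$ and $X_2$.
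\end{enumerate}
\end{theorem}
We prove this in Appendix~\ref{app:mixed}.

Up to scale, the mixed lattices are therefore parametrized by $t_1$, $t_2$
and a diameter $X_1X_2$ of the ellipse. On all other lattices $r_*=r_1$.
Write $\sys(\Gamma)$ for the length of a shortest nonzero vector.

\begin{theorem}[Sharp comparison of the dilations]\label{thm:98}
The functions $r_*$ and $r_1$ are continuous, and
\[
 r_*(\Gamma)\le r_1(\Gamma)\le\tfrac98\,r_*(\Gamma).
\]
Equality holds on the right for the lattice with basis
$e(\frac12\pm\frac1{\sqrt8})$. For unimodular lattices, $r_1/r_*\to1$ as
$\sys(\Gamma)\to0$, and $r_1=r_*$ whenever $r_*$ is below an absolute
constant.
\end{theorem}
See Appendix~\ref{app:98} for the proof.

\begin{corollary}[The gain from mixing harmonics]\label{cor:98}
We have $\eps_\partial(I)\to0$ if and only if $\ell\to0$. Moreover
\[
 \limsup_{\ell\to0}\frac{\eps_\partial(I)}{\eps_1(I)}=\frac98,\qquad
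 \sup_I\frac{\eps_\partial(I)}{\eps_1(I)}<\infty .
\]
The ratio tends to $9/8$ along the bands with center $2/(2K+1)$ and length
$\sqrt2/(K(K+1))$, as $K\to\infty$.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:98} bound the upper limit by $9/8$.
Together with \eqref{eq:crude} and $\eps_\partial\le1$, this gives the
equivalence and the finite supremum. For the stated bands, the fractions
$1/(K+1)$ and $1/K$ give a basis of $\Gamma_I$. Their positions tend to
$\frac12\mp\frac1{\sqrt8}$, and the ratio of their denominators tends to one.
After rescaling, $\Gamma_I$ thus tends to the extremal lattice.
\end{proof}

In particular, for every $\eta>0$ there is $\beta_0<1$ such that each tuning
with $\beta>\beta_0$ and $\eps\ge(\frac98+\eta)\eps_1(I)$ converges. For
$\eps\le\eps_1(I)$ there is already a cycle on the
line~\cite[Theorem~4.1]{FHDA}.

\section{A fixed step size}\label{sec:step}
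We now fix $\theta\in(0,\frac12)$ and take
\[
 \alpha L=2(1+\beta)\sin^2\pi\theta ,
\]
so that the step is a fixed fraction of the largest stable step. We study
$\kappa_\partial$ as $\beta\to1$. The bands are $I_\ell=[\theta-\ell,\theta]$,
with lattices $\Gamma_\ell$, and
\begin{equation}\label{eq:convert}
 \kappa-1=\frac{\sin^2\pi\theta}{\sin^2\pi(\theta-\ell)}-1\sim2\pi\ell\cot\pi\theta,
 \qquad \eps\sim\frac{1-\beta}2 .
\end{equation}
Let $\ell_\partial(\eps)$ be the length that corresponds to
$\kappa_\partial$. By Theorem~\ref{thm:PT}(c),
\begin{equation}\label{eq:invert}
 \ell\ge\ell_\partial(\eps)\iff\eps_\partial(I_\ell)\ge\eps .
\end{equation}
In particular $\ell_\partial(\eps)\to0$ as $\eps\to0$. Every fixed fraction
eventually lies outside the interior of $I_\ell$, so \eqref{eq:asym} applies
for every $\theta$. With Theorem~\ref{thm:98} it gives
\begin{equation}\label{eq:H}
 \eps_\partial(I_\ell)\asymp H(\ell):=\frac{\ell^2}{r_1(\Gamma_\ell)}
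 =\max\Bigl\{\frac zk\Bigl(1-\frac z\ell\Bigr):\ z=\theta-\frac jk\in(0,\ell)\Bigr\}.
\end{equation}

\subsection{Diophantine exponents}
For irrational $\theta$, the irrationality exponent $\iota$ is the supremum
of the numbers $m$ for which $|\theta-j/k|<k^{-m}$ has infinitely many
solutions. Define $\iota_-$ in the same way, using only fractions below
$\theta$. Then $2\le\iota_-\le\iota\le\infty$.

\begin{theorem}[Exponents of the critical condition number]\label{thm:exp}
For irrational $\theta$,
\[
 \liminf_{\beta\to1}\frac{\log(\kappa_\partial-1)}{\log(1-\beta)}=\frac{\iota}{2\iota-1},
 \qquad
 \limsup_{\beta\to1}\frac{\log(\kappa_\partial-1)}{\log(1-\beta)}=\frac{\iota_-}{\iota_-+1},
\]
with the values $\frac12$ and $1$ at infinite exponents. Hence
$\kappa_\partial=1+(1-\beta)^{2/3+o(1)}$ exactly when $\iota=2$, which holds
for almost every $\theta$. The estimate
$\kappa_\partial-1\asymp(1-\beta)^{2/3}$ holds exactly when $\theta$ is badly
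approximable.
\end{theorem}
\begin{proof}
We use four estimates for small $\ell$, with $c>0$ and $m\ge2$.
\begin{enumerate}[label=(\arabic*)]
\item If $0<z=\theta-j/k\le k^{-m}$, then
$H(2z)\ge z/(2k)\ge\frac12z^{1+1/m}$.
\item If $\theta-j/k\ge ck^{-m}$ for all fractions below $\theta$, then
$1/k\le(z/c)^{1/m}$ in \eqref{eq:H}. Hence $H(\ell)\lesssim\ell^{1+1/m}$.
\item Let $\ell=|\theta-j/k|$. A fraction $j'/k'$ in the interior of $I_\ell$
differs from $j/k$, so $1/(kk')\le2\ell$. Hence $H(\ell)\le k\ell^2$. This is
at most $\ell^{2-1/m}$ when $\ell\le k^{-m}$.
\item Suppose $|\theta-j/k|\ge ck^{-m}$ for all fractions. A vector of
$\Gamma_\ell$ with $k\ne0$ has length $\gtrsim\max(|k|\ell,|k|^{1-m})$, so
$\sys(\Gamma_\ell)\gtrsim\ell^{1-1/m}$. The covering radius of $\Gamma_\ell$
is $O(\ell/\sys(\Gamma_\ell))$, and $\K$ contains a disk that avoids the
origin. Thus $r_1(\Gamma_\ell)\lesssim\ell^{1/m}$ and
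$H(\ell)\gtrsim\ell^{2-1/m}$.
\end{enumerate}
The conclusions of (2) and (4) hold for every $\theta$ when $m=\infty$. The
hypotheses of (1) and (3) hold infinitely often when $m=2$, by taking
convergents. Consequently $\log H(\ell)/\log\ell$ has lower limit
$1+1/\iota_-$ and upper limit $2-1/\iota$. By \eqref{eq:invert} and
\eqref{eq:H}, their reciprocals are the upper and lower limits of
$\log\ell_\partial(\eps)/\log\eps$. Now apply \eqref{eq:convert}.

If $\theta$ is badly approximable, (2) and (4) with $m=2$ give
$H(\ell)\asymp\ell^{3/2}$. Otherwise (3) applies along a sequence with
$k^2\ell\to0$. Then $H(\ell)=o(\ell^{3/2})$ along this sequence, and
$\eps^{-2/3}\ell_\partial(\eps)$ is unbounded.
\end{proof}

The exponent $2/3$ cannot be obtained from a bounded set of lags. Fix $N$ and
an irrational $\theta$, and take $\ell=C\eps$. At the center of the band, $h$
tends to $\frac12(\pi C-1/(\pi C))$ as $\eps\to0$. For large $C$ this exceeds
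$\max_{1\le n\le N}|\cot\pi n\theta|$. The point mass at the center then
satisfies every constraint in \eqref{eq:FP} with $|n|\le N$. These
constraints thus fail to prove convergence already at
$\kappa-1\asymp1-\beta$.

\begin{theorem}[Rational steps]\label{thm:rat}
If $\theta=j/k$ in lowest terms, then
\[
 \kappa_\partial-1\sim\frac{3\sqrt3}{2}\,\cot(\pi\theta)\sqrt{\frac{1-\beta}k}
 \qquad(\beta\to1).
\]
\end{theorem}
\begin{proof}
The lattice $\Gamma_\ell$ contains $(k\ell,k\ell)$, which has length
$o(\sqrt\ell)$. Hence $r_1/r_*\to1$ and
$\eps_\partial(I_\ell)\sim2\pi^2H(\ell)$. A fraction $j'/k'=\theta-z$ with
$z>0$ has $1/k'\le kz$, with equality when $jk'-j'k=1$. The fractions of the
latter kind have spacing $O(\ell^2)$ in $I_\ell$. Therefore
$H(\ell)\sim k\max_{z>0}z^2(1-z/\ell)=\frac4{27}k\ell^2$. Conclude with
\eqref{eq:convert} and \eqref{eq:invert}.
\end{proof}

A resonance at the edge of the band thus makes the method more robust than a
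typical step does, because it keeps other fractions of small denominator out
of the band.

\subsection{Random steps}
Let $\mathbf\Gamma$ be a random unimodular lattice with the Haar probability
law.

\begin{theorem}[Limit laws]\label{thm:law}
Let $\theta$ have an absolutely continuous law on $(0,\frac12)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item As $\beta\to1$, the variable
$(2\pi)^{1/3}\tan(\pi\theta)\,(\kappa_\partial-1)/(1-\beta)^{2/3}$ converges
in distribution to $r_*(\mathbf\Gamma)^{2/3}$. The limiting distribution
function equals $x^3/(10\pi^2)$ for all small $x>0$.
\item As $\ell\to0$, the ratio $\eps_\partial(I_\ell)/\eps_1(I_\ell)$
converges in distribution to $r_1(\mathbf\Gamma)/r_*(\mathbf\Gamma)$. This law
has support $[1,\frac98]$ and an atom at $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use equidistribution of expanding horocycles~\cite[\S5]{MS}: for such
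$\theta$, the lattice $\{(\ell^{-1/2}(j-k\theta),\ell^{1/2}k)\}$ converges in
distribution to $\mathbf\Gamma$ as $\ell\to0$. The shear
$(z,s)\mapsto(z+s,s)$ preserves Haar measure and maps this lattice to
$\ell^{-1/2}\Gamma_\ell$.

Given $x>0$, put $\ell=x(\eps/2\pi^2)^{2/3}$. By \eqref{eq:invert} and
\eqref{eq:asym}, the inequality $\ell_\partial(\eps)\le\ell$ is equivalent to
$r_*(\ell^{-1/2}\Gamma_\ell)\le(1+o(1))x^{3/2}$, where the error tends to zero
for each $\theta$. Continuity of $r_*$ and \eqref{eq:convert} give the
convergence in (a). The convergence in (b) follows from \eqref{eq:ratio}.

For small $r$, the events $r_*\le r$ and $r_1\le r$ coincide and imply
$r_*=r_1$, by Theorem~\ref{thm:98}. Also $r\K$ then contains at most one
primitive vector of a unimodular lattice. Its area is
$\frac12r^2\int_0^1w^2=r^2/60$. By Siegel's formula~\cite{Siegel}, the mean
number of primitive vectors in a set is $6/\pi^2$ times its area. The event
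therefore has probability $r^2/(10\pi^2)$, which gives the formula in (a) and
the atom in (b). Finally, $r_1/r_*$ is continuous on a connected space where
Haar measure has full support. Its minimum is $1$ and its maximum is $9/8$.
\end{proof}

\section{Conclusion}
At high momentum, the convergence boundary of the heavy-ball method is
governed by the ellipses that enclose one cubic loop and avoid one lattice.
This description gives the threshold to leading order on every short band.
It bounds the effect of mixed harmonics by the sharp factor $9/8$, and it ties
the critical condition number to Diophantine properties of the step.

Our argument gives no rate for the error in \eqref{eq:ratio} and no value for
the supremum in Corollary~\ref{cor:98}. What is this supremum? We also do not
determine the exact spectra on the boundary, since Theorem~\ref{thm:main}
concerns only the value of the program. Finally, a method with several lightly
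damped modes has several bands. Is its threshold described by empty ellipsoids
in a lattice of higher dimension?

\appendix
\section{The lattice program}\label{app:lattice}
For a function $P$ on the plane write $P(t)=P(e(t))$. Let $\Gamma^*$ be the
lattice of linear forms that take integer values on $\Gamma$, with a fixed
norm $|\cdot|$. Each $\phi\in\Gamma^*$ is then an affine function of $t$. The
program $\LP_r(\Gamma)$ asks for a probability measure $\nu$ on $\R$, with
finite fourth moment, such that
\begin{equation}\label{eq:LP}
 r\int w\phi^2\,d\nu\ge\int\phi\,d\nu\qquad(\phi\in\Gamma^*).
\end{equation}
Since $\Gamma^*=-\Gamma^*$, the right side may be replaced by its absolute
value. In particular feasibility is monotone in $r$.

\subsection{Two atoms and duality}
\begin{lemma}[Two atoms suffice]\label{lem:two}
A point mass at $t$ solves $\LP_r(\Gamma)$ if and only if $r\K$ contains a
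lattice point $s\,e(t)$ with $s>0$. If $\LP_r(\Gamma)$ is feasible, it has a
solution with at most two atoms, all in $(0,1)$.
\end{lemma}
\begin{proof}
For a point mass, \eqref{eq:LP} says that $w(t)>0$ and that every nonzero
value $\phi(t)$ has modulus at least $1/(rw(t))$. Equivalently, these values
form a group $s^{-1}\Z$ with $0<s\le rw(t)$. This means that $s\,e(t)$ is a
primitive point of $\Gamma$ in $r\K$.

Let $\nu$ be a solution that is not a point mass, and let $S$ be its monic
orthogonal polynomial of degree two. Gauss quadrature gives a measure
$\nu_1\delta_{t_1}+\nu_2\delta_{t_2}$ on the zeros of $S$, with $\nu_i>0$ and
the same moments up to degree three. Its fourth moment is smaller by
$\int S^2d\nu\ge0$. The coefficient of $t^4$ in $w\phi^2$ is nonpositive, so
this measure is again a solution. If, say, $w(t_1)\le0$, then
\[
 r\nu_2w(t_2)\phi(t_2)^2\ge|\nu_1\phi(t_1)+\nu_2\phi(t_2)|\qquad(\phi\in\Gamma^*).
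\]
By Minkowski's theorem there are nonzero $\phi\in\Gamma^*$ with $\phi(t_2)$
arbitrarily small. The inequality makes $\phi(t_1)$ small as well, which
contradicts discreteness.
\end{proof}

\begin{proposition}[Duality]\label{prop:dual}
The program $\LP_r(\Gamma)$ is feasible if and only if $r\ge r_*(\Gamma)$.
Moreover:
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $0<r<r_*$, there are $c>0$ and finitely many $\lambda_\phi\ge0$ such
that $\sum_\phi\lambda_\phi(\phi-rw\phi^2)\ge c(1+t^2)^2$ on $\R$.
\item If $r>r_*$, there are $c>0$ and a probability measure $\nu$ with compact
support in $(0,1)$ such that $\int(rw\phi^2-\phi)\,d\nu\ge c|\phi|^2$ on
$\Gamma^*$. It dominates a positive multiple of the uniform law $U$ on an
interval.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:two} and compactness of the probability measures on $[0,1]$,
there is a least feasible value $r_0\le r_1$. It is positive, because
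$\int\phi\,d\nu$ cannot vanish for all $\phi$. We prove (a) and (b) with $r_0$
in place of $r_*$, and then show that $r_0=r_*$.

(a) The functions $(rw\phi^2-\phi)/(1+t^2)^2$ are continuous on the circle
$\R\cup\{\infty\}$. At infinity they are nonpositive, and negative when
$\phi(t)$ is not constant. Suppose a probability measure on the circle gave
all of them nonnegative integrals. Its restriction to $\R$ would be nonzero,
and after division by $(1+t^2)^2$ and normalization it would solve $\LP_r$. So
no such measure exists. By compactness, none exists for some finite set of
forms. Strict separation of the corresponding compact convex set of moment
vectors from the nonnegative orthant gives the weights.

(b) Let $\nu_0$ solve $\LP_{r_0}$ as in Lemma~\ref{lem:two}. Let $U$ be uniform
on a short interval centered at the mean of $\nu_0$, and put
$\nu=\frac{r_0}r\nu_0+(1-\frac{r_0}r)U$. The mean is unchanged. Hence the
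slack in \eqref{eq:LP} is at least $(r-r_0)\int w\phi^2dU\ge c|\phi|^2$.

\emph{The inequality $r_*\ge r_0$.} Take $r<r_0$ and the weights of (a). The
forms with positive weight are not all proportional. Otherwise the sum in (a)
would have a real zero or degree at most two. Hence
$\{\sum\lambda_\phi(\phi^2-\phi)\le0\}$ is an ellipse. It is empty because
$m^2\ge m$ for integers $m$. By (a) it contains $s\,e(t)$ for
$0\le s\le rw(t)$.

\emph{The inequality $r_*\le r_0$.} Scale so that $r_0=1$. If a point mass
solves $\LP_1$, then $r_*\le r_1\le1$. Otherwise take a two-atom solution, and
put
\begin{equation}\label{eq:av}
 Y_i=w(t_i)e(t_i),\qquad m_i=\nu_i/w(t_i),\qquad \av P=m_1P(Y_1)+m_2P(Y_2).
\end{equation}
Then \eqref{eq:LP} reads $\av{\phi^2}\ge|\av\phi|$. Selling's
decomposition~\cite{CS} writes the positive definite form $\av{\phi^2}$ as
$\sum_{i=1}^3p_i\phi(Z_i)^2$. Here $p_i\ge0$, $Z_1+Z_2+Z_3=0$, and any two of
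the $Z_i$ form a basis of $\Gamma$.

The polygon $\sum_i[-p_i,p_i]Z_i$ has edges parallel to the $Z_i$. It is
therefore cut out by the inequalities
$|\phi_i|\le\sum_jp_j|\phi_i(Z_j)|=\av{\phi_i^2}$, where $\phi_i\in\Gamma^*$
is primitive and vanishes at $Z_i$. So the polygon contains $m_1Y_1+m_2Y_2$,
and this vector equals $\sum u_ip_iZ_i$ with $|u_i|\le1$. Place masses
$p_i(1\pm u_i)/2$ at $\pm Z_i$. The resulting measure on $\Gamma$ has integral
$\av P$ for every quadratic polynomial $P$ with $P(0)=0$.

Suppose an empty ellipse $\{P\le0\}$ contained $r\K$ with $r>1$. Then $P\ge0$
on $\Gamma$ and $P(0)=0$, so $\av P\ge0$. But the points $Y_i$ are interior to
$r\K$, so $\av P<0$. This contradiction gives $r_*\le1$.
\end{proof}

The inequalities in (a) and (b) persist, with a smaller $c$, under small
linear deformations of the lattice. For (b) we use that $|\phi|$ is bounded
below on $\Gamma^*\setminus\{0\}$. Hence $r_*$ is continuous. So is $r_1$,
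because the gauge is a continuous map from $\R^2\setminus\{0\}$ to
$(0,\infty]$ that tends to infinity at infinity.

\subsection{Classification of mixed lattices}\label{app:mixed}
\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Suppose $r_*=1<r_1$. By Lemma~\ref{lem:two}, $\LP_1$ has a solution $\nu$ with
exactly two atoms $0<t_1<t_2<1$. Use the notation \eqref{eq:av}, and let $T$
be the finite set of nonzero $\phi\in\Gamma^*$ with $\av{\phi^2-\phi}=0$. All
other forms have slack at least $c|\phi|^2$.

No finitely supported probability measure on $\R$ makes all constraints in $T$
strict. Indeed, adding a small multiple of it to $\nu$ would give slack
$c'|\phi|^2$ throughout $\Gamma^*$, and hence feasibility for some $r<1$. So
$T\ne\emptyset$, and separation gives weights $\lambda_\phi\ge0$ on $T$, not
all zero, such that
\[
 A-wR\ge0\ \text{ on }\R,\qquad
 A=\sum_{\phi\in T}\lambda_\phi\phi,\quad R=\sum_{\phi\in T}\lambda_\phi\phi^2 .
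\]
The polynomial $A-wR$ is nonzero, has degree at most four, and has zero
integral against $\nu$. After scaling the weights it equals $S^2$. Its values
at $0$ and $1$ determine $A$, and then $R$, so these are the polynomials
\eqref{eq:AR}.

The forms with positive weight are not all proportional. If they were, they
would be nonconstant in $t$, since $S^2$ has degree four. Their common zero
would be a zero of both $A$ and $S$, whereas $A>0$ on $[0,1]$. Hence $R$ is
positive definite, and $a>\frac14$.

The set $T\cup\{0\}$ consists of the points of $\Gamma^*$ on an empty ellipse,
and it is not collinear. Such points are distinct modulo $2\Gamma^*$, and any
three of them span a lattice triangle of least area. Therefore $T=\{x,y\}$ or
$T=\{x,y,x+y\}$ for a basis $x,y$ of $\Gamma^*$.

In the second case $\av{xy}=0$, so $\av{x(x+y-1)}=\av{y(x+y-1)}=0$. As $Y_1$
and $Y_2$ are independent, both lie on the line $x+y=1$. Since
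$\av{x^2-x}=0$, the function $x^2-x$ vanishes somewhere on the segment
$Y_1Y_2$. That point is a nonzero lattice point in $\K$, contrary to $r_1>1$.

So $T=\{x,y\}$ and
\begin{equation}\label{eq:rect}
 R-A=\lambda_x(x^2-x)+\lambda_y(y^2-y),\qquad\lambda_x,\lambda_y>0 .
\end{equation}
The basis $X_1,X_2$ dual to $x,y$ satisfies (i). Put $p_1=\av{x(1-y)}$,
$p_2=\av{y(1-x)}$ and $p_3=\av{xy}$. These are half the slacks of $y-x$, $x-y$
and $x+y$, so they are positive. Testing on $x,y,x^2,y^2,xy$ shows that
\begin{equation}\label{eq:moments}
 \av P=\sum_{i=1}^3p_iP(X_i)\quad\text{for all quadratic $P$ with $P(0)=0$.}
\end{equation}
Let $\chi$ be the linear form with $\chi(Y_1)=\chi(Y_2)=1$. The choices
$P=x(\chi-1)$ and $P=y(\chi-1)$ give
\begin{equation}\label{eq:chi}
 p_1(\chi(X_1)-1)=p_2(\chi(X_2)-1)=-p_3(\chi(X_3)-1).
\end{equation}
If the common value were nonnegative, we would have $\chi(X_3)\le1$ and
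$\chi(X_3)=\chi(X_1)+\chi(X_2)\ge2$. It is therefore negative, which is (ii).

Conversely, assume (i) and (ii), and let $x,y$ be the dual basis. By (i),
$R-A$ has the form \eqref{eq:rect}. Hence the ellipse is empty, and $r_*\ge1$.
By (ii), one contact point lies on the open arc $X_1X_3$, where $x>1>y>0$. The
other lies on the open arc $X_2X_3$, where $y>1>x>0$. Neither is a lattice
point, so $r_1>1$.

Choose $m_1,m_2>0$ with $\av{x^2-x}=0$. Then $\av{y^2-y}=0$ by
\eqref{eq:rect}, so \eqref{eq:moments} and \eqref{eq:chi} hold. Now $p_3>0$,
and \eqref{eq:chi} with (ii) gives $p_1,p_2>0$. By \eqref{eq:moments},
$\av{\phi^2-\phi}\ge0$ on $\Gamma^*$. Thus $\LP_1$ is feasible, and $r_*\le1$.
\end{proof}

\subsection{The sharp inequality}\label{app:98}
\begin{proof}[Proof of Theorem~\ref{thm:98}]
Continuity was shown after Proposition~\ref{prop:dual}. For the inequality we
may assume $r_*=1<r_1$ and use the configuration of Theorem~\ref{thm:mixed}.
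Put
\[
 v=t-\tfrac12-b,\qquad d=4a-1>0,\qquad D=a^2-db^2 .
\]
We have $|b|<a<1$ and
\[
 R=v^2+\frac d4,\qquad A=\frac D4-abv,\qquad
 S=v^2+bv+\frac a2-\frac14,\qquad B=\frac a2-b^2-bv .
\]
We regard polynomials of degree two in $t$ as quadratic forms on the plane, as
we did for $R$. The arc of the ellipse beyond the chord $Y_1Y_2$ consists of
its points with direction $t\in(t_1,t_2)$. By (ii), $S(X_3)<0$ and
$S(X_1),S(X_2)\ge0$.

By \eqref{eq:rect}, $X_1$ and $X_2$ are orthogonal for $R$. If a form
$pv^2+p'v+p''$ is nonnegative at both, its trace $p+4p''/d$ with respect to
$R$ is nonnegative. If it is positive at both, the trace is positive. Applied
to $S$, this gives
\begin{equation}\label{eq:third}
 a\ge\tfrac13 .
\end{equation}
Also by \eqref{eq:rect}, the polar form of $R$ satisfies $R(X_3,\cdot)=A$.
Hence $X_3$ has height $s=D/d$, so $D>0$. Its direction is $v=-b\varpi$, where
$\varpi=ad/D\ge d/a\ge1$. In this direction,
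\begin{equation}\label{eq:atX3}
 0>S=b^2\varpi(\varpi-1)+\frac a2-\frac14\ge\frac a2-\frac14,\qquad
 A=\frac D4+ab^2\varpi\ge\frac{a^2+3db^2}4 .
\end{equation}
In particular $a<\frac12$.

Suppose now that $r_1>\frac98$. A nonzero boundary point of the ellipse with
direction $t\in(0,1)$ has gauge $A/(wR)=A/(A-S^2)$. If it is a lattice point,
then $9S^2>A$ in that direction. For $X_3$, \eqref{eq:atX3} gives
$9(1-2a)^2>4a^2+12db^2$, that is,
\[
 (3-8a)(3-4a)>12db^2\ge4b^2 .
\]
Since $0<3-4a\le\frac53$, we obtain
\begin{equation}\label{eq:inner}
 3-8a>\tfrac{12}5b^2 .
\end{equation}

Next consider $G=3S-B=3v^2+4bv+b^2+a-\frac34$. We claim that it is positive at
$X_1$ and $X_2$. If the direction of $X_i$ lies in $(0,1)$, then
$3S>\sqrt A\ge B$ there, because $S\ge0$ and $A=B^2+b^2w$. For
$u=|t-\frac12|\ge\frac12$ we have
\[
 G=2B-3w\ge a-2|b|u+3(u^2-\tfrac14)\ge a-|b|>0 .
\]
On the line $s=0$, the form $G$ is positive because its leading coefficient
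is. This proves the claim. The trace condition now gives
$3d+4b^2+4a-3>0$, that is, $3-8a<2b^2$. This contradicts \eqref{eq:inner}.
Hence $r_1\le\frac98$.

\emph{Equality.} Take $t_1=\frac14$ and $t_2=\frac34$. Then $A=\frac9{256}$
and $R=(t-\frac12)^2+\frac18$. The points
$X_{1,2}=\frac9{64}e(\frac12\mp\frac1{\sqrt8})$ and
$X_3=\frac{18}{64}e(\frac12)$ lie on the ellipse, and the chord of contact has
height $\frac{12}{64}$. So $r_*=1$ by Theorem~\ref{thm:mixed}. All three
points have gauge $\frac98$. The other lattice points of height $\frac9{64}$
have infinite gauge, and points of height $s\ge\frac{18}{64}$ have gauge at
least $4s\ge\frac98$. Thus $r_1=\frac98$.

\emph{Degenerate lattices.} When $r_*=1<r_1$, we have shown that
$\frac13\le a<\frac12$ and $|b|<a$. So $R$ stays in a compact set of positive
definite forms, and $A$ stays in a compact set of nonzero linear forms. In the
metric $R$, the basis $X_1,X_2$ spans a rectangle whose diagonal $X_3$ has
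length bounded above and below. The covolume is therefore bounded. After
rescaling, $r_*$ is bounded below on the unimodular lattices with $r_*<r_1$.

If $\sys(\Gamma)^2$ is small relative to the covolume, one side of the
rectangle, say $X_1$, tends to zero. The arc $X_2X_3$ then shrinks, and it
contains a contact point $Y$. So $X_3-Y\to0$, while $Y$ stays away from the
origin and has gauge one. Hence $r_1\le\gauge{X_3}\to1$.
\end{proof}

\section{The limit of the spectral program}\label{app:limit}
We prove Theorem~\ref{thm:main}. Take a sequence of bands with $\ell\to0$,
omit its index, and pass to subsequences freely. By Mahler's compactness
criterion it suffices to treat three situations. In the first, the unimodular
lattices $\ell^{-1/2}\Gamma_I$ converge. In the second, their shortest vectors
tend to zero and $\Delta\to0$. In the third, $\Delta$ is bounded below.

\subsection{Rescaling and localization}
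In this subsection assume $\Delta\to0$. Write $\theta=\theta_0+\ell t$,
$\tau=\eps/(\pi\ell)$ and $W=\tau h/2$. Let $M(\theta,\theta')$ be the mean of
$\sin2\pi(\cdot)$ between $\theta$ and $\theta'$. Then \eqref{eq:h} becomes
\[
 W=W_0-\frac{\tau^2}4g_1,\qquad W_0=wg,\qquad
 g=\frac{M(\theta_0,\theta)M(\theta,\theta_1)}{M(\theta_0,\theta_1)\sin2\pi\theta},\qquad
 g_1=\frac{\sin2\pi\theta}{M(\theta_0,\theta_1)} .
\]
As functions of $t$, both $g$ and $g_1$ tend to $1$ in $C^2$ on bounded sets.
Also $g=1$ at $t=0$ and at $t=1$. Concavity of the sine gives
$M(\theta,\theta')^2\ge\sin2\pi\theta\sin2\pi\theta'$. Hence eventually
$g\ge\frac12$ on the whole range of $t$.

The constraints \eqref{eq:FP} read
\begin{equation}\label{eq:scaled}
 \int W\,d\nu\ge0,\qquad
 \int2W(1-\cos\vartheta)\,d\nu\ge\tau\Bigl|\int\sin\vartheta\,d\nu\Bigr|
\end{equation}
for every \emph{angle} $\vartheta=2\pi(n\theta-m)$ with $n,m\in\Z$. For a
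fraction at position $t\in(0,1)$, the value $\tau_{j/k}=\eps_{j/k}/(\pi\ell)$
solves $W_0(t)=\frac\tau2\cot\frac\pi k+\frac{\tau^2}4g_1(t)$. Therefore,
uniformly in $t$,
\begin{equation}\label{eq:single}
 \tau_{j/k}\sim2\pi w(t)/k\qquad(k\to\infty).
\end{equation}
This proves the first formula in \eqref{eq:asym}. The second follows from it
and \eqref{eq:ratio}, which remains to be proved.

Call a pair $(A,R)$ of bounded continuous functions \emph{valid} if
$\int(WR-A)\,d\nu\ge0$ for every feasible $\nu$. Valid pairs form a convex
cone, which contains $(0,1)$.

\begin{lemma}[Localization]\label{lem:local}
Along the sequence, let $(A,R)$ be valid pairs with $R\ge\gamma$ and
$|A|\le C(1+|t|)$, where $\gamma,C>0$ are fixed. Suppose that on each bounded
set of $t$ we eventually have $A-WR>0$. Then the tunings eventually converge.
The hypothesis holds if eventually $A-W_0R\ge0$ on each bounded set.
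\end{lemma}
\begin{proof}
Outside $[0,1]$ we have $A-WR\ge\frac\gamma2|w|-C(1+|t|)$, which is positive
outside a fixed bounded set. So eventually $A-WR>0$ everywhere, and no measure
is feasible. The last assertion follows from $W<W_0$.
\end{proof}

\subsection{Convergent lattices}
Suppose $\ell^{-1/2}\Gamma_I\to\Gamma$. All nonzero vectors of $\Gamma_I$ then
have length $\gtrsim\sqrt\ell$. Applied to the fractions $0/1$ and $1/2$, this
gives $\Delta\to0$. Applied to the fractions in $I$, it gives
$k_{\min}\to\infty$. By the formula for $\eps_1$ and the continuity of $r_1$
and $r_*$, it suffices to show that
$\eps_\partial\sim2\pi^2\ell^{3/2}/r_*(\Gamma)$.

Fix $r>0$, and put $\eps=2\pi^2\ell^{3/2}/r$ and $\omega=2\pi\sqrt\ell$. Then
$\tau=\omega/r\to0$. The angles are exactly the functions $\omega\phi$, with
$\phi$ in the dual of $\ell^{-1/2}\Gamma_I$. The lag constraints become
\begin{equation}\label{eq:trig}
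 \int\Bigl(rW\,\frac{2(1-\cos\omega\phi)}{\omega^2}-\frac{\sin\omega\phi}\omega\Bigr)d\nu\ge0 .
\end{equation}

Let $r<r_*(\Gamma)$. Take the weights of Proposition~\ref{prop:dual}(a), and
approximate its forms by forms in the duals of $\ell^{-1/2}\Gamma_I$. The pair
\[
 A=\sum\lambda_\phi\frac{\sin\omega\phi}\omega,\qquad
 R=\gamma+r\sum\lambda_\phi\frac{2(1-\cos\omega\phi)}{\omega^2}
\]
is valid. Locally uniformly, $A-WR$ tends to
$\sum\lambda_\phi(\phi-rw\phi^2)-\gamma w$, which is positive for $\gamma<4c$.
By Lemma~\ref{lem:local} the tunings eventually converge.

Let $r>r_*(\Gamma)$, and take $\nu$ from Proposition~\ref{prop:dual}(b). Its
slack bound $c|\phi|^2$ persists for the nearby lattices. On its support
$W=(1+o(1))w>0$, so $\int W\,d\nu>0$. For each lag choose $m$ so that
$|\omega\phi(0)|\le\pi$, and fix a small $\eta>0$.

If $\omega|\phi|\le\eta$, the left side of \eqref{eq:trig} differs from
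$\int(rw\phi^2-\phi)\,d\nu$ by at most $(O(\eta^2)+o(1))|\phi|^2$. It is
therefore nonnegative. If $\omega|\phi|>\eta$, then
$\int(1-\cos\omega\phi)\,dU\ge c(\eta)>0$. Indeed, on affine functions
$\vartheta$ with $|\vartheta(0)|\le\pi$, the integral
$\int(1-\cos\vartheta)\,dU$ is continuous, vanishes only at $\vartheta=0$, and
tends to one as the slope grows. The first term of \eqref{eq:trig} is then
$\gtrsim\omega^{-2}$, while the second is at most $\omega^{-1}$. So $\nu$ is
eventually feasible, and this case is complete.

\subsection{Degenerating lattices}
The following inequality provides the certificate when a fraction of small
denominator lies at or beyond an endpoint of the band.

\begin{lemma}[Endpoint certificate]\label{lem:end}
Let $\bar p\le0$, $x=t-\bar p$ and $0\le\bar\varphi\le\pi/3$. Let $1/q_*$ be
the maximum of $xw$ on $[0,1]$, attained at $t_*$, and put $x_*=t_*-\bar p$.
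With $y=x/x_*$, put
\[
 \bar\Pi=\frac{\sin^2(\bar\varphi(1-y))}{\sin^2\bar\varphi},
\]
read as $(1-y)^2$ when $\bar\varphi=0$. If $q'<q_*$ is close enough to $q_*$
and $\gamma>0$ is then small enough, the function
\[
 \bar F=x-w\bigl(q'x^2+(1-\gamma)\bar\Pi+\gamma\bigr)
\]
is positive on $\R$, with one exception: for $\bar p=0$ it vanishes at $t=0$,
and $\bar F''(0)>0$.
\end{lemma}
\begin{proof}
Put $\xi=2t_*-1$. Stationarity at $t_*$ gives $\xi x_*=t_*(1-t_*)$. Since
$x_*\ge t_*$, we get $0<\xi\le1-t_*$. Hence $t_*\le\frac23$ and
$\xi\le x_*/2$. The cubic $1-q_*xw$ has a double root at $t_*$, and its roots
in $t$ sum to $1+\bar p$. Therefore
\[
 F_*:=x-w(q_*x^2+\bar\Pi)=x(1-y)^2(1+x/\xi)-w\bar\Pi .
\]

We claim that $\bar\Pi\le(1-y)^2(1+2y)$ for $y\ge0$. For $y\ge\frac14$ this
follows from $(\bar\varphi/\sin\bar\varphi)^2\le4\pi^2/27<\frac32$. For
$0\le y\le\frac14$, concavity of the sine and
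$\bar\varphi\cot\bar\varphi\ge\frac35$ give
$\bar\Pi\le(1-\frac35y)^2\le1-3y^2\le(1-y)^2(1+2y)$.

The sign of $F_*$ is now determined on four sets.
\begin{itemize}
\item For $0<t<1$, we have $F_*\ge(1-y)^2(1+2y)(x-w)\ge(1-y)^2t^2$.
\item For $x\ge0$ and $w\le0$, we have $F_*\ge x+|w|\bar\Pi$. This is positive
unless $x=w=0$.
\item For $-\xi\le x<0$, we have $1<1-y\le\frac32$, so $\bar\Pi\ge1$. Also
$-w>|t|\ge|x|$. Hence $F_*\ge x-w>0$.
\item For $x<-\xi$, the term $x(1-y)^2(1+x/\xi)$ is positive and
$-w\bar\Pi\ge0$.
\end{itemize}
Thus $F_*\ge0$. It vanishes only at $t_*$ and, when $\bar p=0$, at $t=0$, where
$F_*''(0)\ge2$.

Finally, $\bar F=F_*+w\bigl((q_*-q')x^2-\gamma(1-\bar\Pi)\bigr)$. If
$\gamma<(q_*-q')t_*^2/4$, the added term is positive on $(t_*/2,1)$. It is
small in $C^2$ on bounded sets, and for $\bar p=0$ it has a double zero at
$t=0$. For large $|t|$ we have $\bar F\ge x+\frac12q_*|w|x^2>0$, uniformly in
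$q'\ge q_*/2$ and $\gamma\le1$. The assertion follows.
\end{proof}

Suppose now that $\Delta\to0$ and $\sys(\Gamma_I)=o(\sqrt\ell)$. By
Theorem~\ref{thm:98}, $r_1/r_*\to1$. We must therefore show that for fixed
$\eta\in(0,1)$ the tunings with $\eps=(1+\eta)\eps_1$ eventually converge. By
\eqref{eq:crude}, $\tau\le2$.

A shortest vector has the form $k\ell\,e(p)$, where $p$ is the position of a
reduced fraction $j/k$, and
\begin{equation}\label{eq:cusp}
 k^2\ell(1+p^2)\to0 .
\end{equation}
The properties of $g$ and $g_1$ that we use are invariant under
$t\mapsto1-t$. So we may assume $p\to\bar p\in[-\infty,\frac12]$. Put
$x=t-p$, $\omega=2\pi k\ell\to0$ and $q=\omega/\tau$.

\emph{Two valid pairs.} The lags $\pm k$ give the angle $\omega x$. By
\eqref{eq:scaled}, the pair $(\sn,q'\cs)$ is valid for every $q'\ge q$, where
\[
 \sn=\frac{\sin\omega x}\omega,\qquad \cs=\frac{2(1-\cos\omega x)}{\omega^2}.
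\]
If $\bar p$ is finite, then eventually $0<j/k<\frac12$, so $k\ge3$. Put
$\varphi=\pi/k$ and assume $\varphi\to\bar\varphi$. The lags with
$nj\equiv1\pmod k$ give the angles $2\varphi(1-ux)$, where $u$ runs through an
arithmetic progression with step $k^2\ell\to0$. We may thus let $u$ tend to
any prescribed limit. With
\[
 \Pi=\frac{\sin^2(\varphi(1-ux))}{\sin^2\varphi},\qquad
 \Sigma=\frac{\sin(2\varphi(1-ux))}{\sin2\varphi},\qquad
 \sigma=\frac\tau2\cot\varphi\ge\frac\tau4,
\]
the pair $(\sigma'\Sigma,\Pi)$ is valid for $0\le\sigma'\le\sigma$. The bounds
$|\sn|\le|x|$ and $|\Sigma|\le3|1-ux|$ give the growth condition of
Lemma~\ref{lem:local} for all pairs used below.

\emph{Two consequences of $\eps=(1+\eta)\eps_1$.} Since $W$ decreases in
$\tau$, comparison with $\tau_{j/k}$ gives
\begin{equation}\label{eq:nores}
 W(p)\le\frac\sigma{1+\eta}\qquad\text{if }0<p<1 .
\end{equation}
Next fix $t\in(0,1)$ with $t>\bar p$. The Farey neighbors $j'/k'$ of $j/k$ on
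the side $x>0$ have positions $p+1/(kk'\ell)$, where $k'$ runs through a
residue class modulo $k$. Choose $k'$ within $k$ of $1/(k\ell(t-p))$. By
\eqref{eq:cusp}, $k'/k\to\infty$ and the position of $j'/k'$ tends to $t$. By
\eqref{eq:single}, $\tau_{j'/k'}\sim\omega\,w(t)(t-p)$. Hence
\begin{equation}\label{eq:nofan}
 \limsup q\,w(t)(t-p)\le\frac1{1+\eta}.
\end{equation}
We now apply Lemma~\ref{lem:local} in three cases, each time with a small
fixed $\gamma>0$.

\emph{Case $\bar p=-\infty$.} By \eqref{eq:nofan} at $t=\frac12$, there is
$q_0<4$ such that eventually $q\le q_0/|p|$. Take $A=\sn/|p|$ and
$R=\gamma+q_0\cs/p^2$. Since $\omega|p|\to0$, the function $A-W_0R$ tends
locally uniformly to $1-(q_0+\gamma)w>0$.

\emph{Case $0<\bar p\le\frac12$.} Put $\sigma'=\min(\sigma,1)$, and assume
$\sigma'\to\bar\sigma$ and $\tau\to\bar\tau$. Then $W$ tends to
$\bar W=w-\bar\tau^2/4$. From \eqref{eq:nores} and $\bar W\le\frac14$ we get
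$\bar W(\bar p)\le\bar\sigma/(1+\eta)$. If $\bar\sigma$ were zero, then
$\bar\tau=0$ and $w(\bar p)\le0$, which is false. So $\bar\sigma>0$, and
$q=\pi k\ell\cot\varphi/\sigma\le k^2\ell/\sigma\to0$. Let $u\to0$, and take
\[
 A=w'(\bar p)\sn+(1-\gamma)\sigma'\Sigma,\qquad
 R=w'(\bar p)\,q\cs+(1-\gamma)\Pi+\gamma .
\]
This pair is valid because $w'(\bar p)\ge0$. Locally uniformly,
\[
 A-WR\to(t-\bar p)^2+(1-\gamma)\bar\sigma-\bar W(\bar p)>0 .
\]

\emph{Case $-\infty<\bar p\le0$.} Use the notation of Lemma~\ref{lem:end}. By
\eqref{eq:nofan} at $t_*$, $\limsup q\le q_*/(1+\eta)$. Choose
$q'>q_*/(1+\eta)$ and $\gamma$ as in that lemma, with
$(1+\gamma)/(1-\gamma)\le1+\eta/2$. Let $u\to1/x_*$, and take
\[
 A=\sn+(1-\gamma)\sigma'\Sigma,\qquad R=q'\cs+(1-\gamma)\Pi+\gamma,\qquad
 \sigma'=\frac{1+\gamma}{1-\gamma}\max\{W_0(p),0\}.
\]
We check that $\sigma'\le\sigma$. This matters only when $p>0$, and then
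$\bar p=0$ and $W_0(p)\to0$. By \eqref{eq:nores} and $\tau\le4\sigma$,
eventually $W_0(p)\le\sigma/(1+\eta)+5\sigma^2$. This gives
$W_0(p)\le\sigma/(1+\eta/2)$ when $\sigma$ is below a constant that depends on
$\eta$. For larger $\sigma$ the same bound follows from $W_0(p)\to0$. Hence the
pair is valid.

Since $\sigma'\to0$, the function $F=A-W_0R$ tends to $\bar F$ in $C^2$ on
bounded sets. It remains to treat a neighborhood of $t=0$ when $\bar p=0$. At
$t=p$ we have $\sn=0$, $\sn'=1$ and $\Sigma=R=1$. Together with $W_0'(0)=1$,
this gives
\[
 F(p)\ge\gamma|W_0(p)|\ge\tfrac\gamma2|p|,\qquad F'(p)=O(|p|).
\]
On a fixed neighborhood of zero, $F''$ is bounded below by a positive constant.
There $F\ge\frac\gamma2|p|-O(p^2)\ge0$ eventually. Lemma~\ref{lem:local}
applies, and the three cases are complete.

\subsection{Bands near the ends of the frequency range}
Suppose finally that $\Delta$ is bounded below. Then $I$ lies within $O(\ell)$
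of $0/1$ or $1/2$. Let $k\in\{1,2\}$ be the denominator of this fraction, and
let $\zeta$ be the distance from $\theta$ to it. Its lattice vector has length
$O(\ell)$, so $r_1/r_*\to1$. We must again show that
$\eps_\partial\sim\eps_1$.

Write $\zeta=\ell z$. The band is $z_0\le z\le z_1=z_0+1$, with $z_0$ bounded.
Uniformly on the band, \eqref{eq:h} gives
\[
 h\tan\pi k\zeta=\frac{\pi^2k\ell^2}\eps\bigl(G(z)+o(1)\bigr)+O(\eps),\qquad
 G(z)=\frac{(z^2-z_0^2)(z_1^2-z^2)}{z_1^2-z_0^2}.
\]
Put $\eps_0=\pi^2k\ell^2\max G\asymp\ell^2$. The points $\zeta=1/(kk')$ with
$\gcd(k,k')=1$ are fractions with denominator $k'$, and their spacing in the
band is $O(\ell^2)$. At these points Theorem~\ref{thm:PT}(b) reads
$h\tan\pi k\zeta\ge1$. Hence $\eps_1\ge(1-o(1))\eps_0$.

Now let $\eps=(1+\eta)\eps_0$. The lag $1$ when $k=1$, and the lag $-2$ when
$k=2$, requires a nonnegative integral of
\[
 h(1-\cos2\pi k\zeta)-\sin2\pi k\zeta .
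\]
For $0<\zeta<1/(2k)$ this function equals
$(h\tan\pi k\zeta-1)\sin2\pi k\zeta$. It is eventually negative there, by the
estimate above on the band and because $h<0$ off the band. For $k=2$ and
$\frac14\le\zeta<\frac12$ it equals
$2(h\sin2\pi\zeta-\cos2\pi\zeta)\sin2\pi\zeta$. This is also eventually
negative, since $h\sin2\pi\zeta\to-\infty$ uniformly. No measure is feasible,
so $\eps_\partial\le(1+o(1))\eps_0$. This completes the proof of
Theorem~\ref{thm:main}.\qed

\end{document}
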